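# A Sharp Threshold for Generic Identifiability and Efficiency Gains in Scaled Partial Envelope Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** The scaled partial envelope model assumes that a regression with $r$ responses and $p$ predictors of interest has an envelope of dimension $u$, $0<u<r$, in some unknown units. We prove that the relative scales and the envelope are generically identifiable if and only if $p(r-u)\ge r$ or $u\le p$. Under the same condition the normal likelihood almost surely has at most one maximizer. This holds even when the model is false, provided that the responses have a joint density and there are at least $r$ residual degrees of freedom. For fixed dimensions, normal errors and a convergent design, we then determine the price of scale equivariance. Outside a null set of parameters, no scale-equivariant estimator can lower the asymptotic standardized risk of least squares, which is $pr$, below $\min(pr,\,pu+r-1)$. In terms of limit distributions this constant is sharp, and maximum likelihood gains efficiency at generic parameters exactly when $p(r-u)\ge r$. In particular, with one predictor of interest there is almost everywhere no gain. We also give a non-iterative estimator that is efficient at generic parameters when $u\le p$, or when $u\le 2p-2$ and $r\ge u(u+1)/2$.

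*Key words and phrases:* Dimension reduction; Equivariance; Generic identifiability; Partial envelope model; Scaled envelope model; Semialgebraic set.

## 1. Introduction

Consider the multivariate linear regression

$$Y=\alpha+\beta X_1+\beta_2X_2+\varepsilon, \tag{1.1}$$

where $Y\in\mathbb R^r$ is the response, $X_1\in\mathbb R^p$ holds the non-stochastic predictors of interest, and $X_2\in\mathbb R^{p_2}$ holds non-stochastic covariates. The error has mean zero and covariance matrix $\Sigma>0$. The target is $\beta\in\mathbb R^{r\times p}$. We allow $p_2=0$.

Cook et al. (2010) showed that coefficients can be estimated much more precisely than by least squares when they lie in a small reducing subspace of $\Sigma$, called the envelope. Su and Cook (2011) developed the partial envelope, which need contain only the coefficients of interest. Both structures can be destroyed by changing the unit of one response.

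Cook and Su (2013) addressed this difficulty by treating the scales of the responses as parameters, and Cook and Su (2016) treated predictor scales in the same way. Zhang et al. (2023) combined response scaling with the partial envelope. Their aim was to have scale equivariance together with the gains that come from concentrating on a few predictors.

Two basic questions have remained unanswered. The first is whether the scales and the envelope can be recovered. Zhang et al. (2023) assert without proof that their objective function almost always has a unique minimizer, and they confine their theory to $(\beta,\Sigma)$. Counting parameters suggests that one needs $p(r-u)\ge r-1$, where $u$ is the envelope dimension. This count is known; see, for example, Cook et al. (2021). A count cannot show that the model has the expected dimension or exclude a second, distant solution, and we know of no earlier proof of either. The second question is how much of the envelope gain is compatible with scale equivariance, by any method.

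We answer both questions. Generic global identifiability holds exactly when $p(r-u)\ge r$ or $u\le p$. The count gives the wrong answer in every case of equality with $u>p$. The same condition governs almost sure uniqueness of the maximum likelihood estimator in finite samples. Under normality we show that the asymptotic variances of this estimator are lower bounds, almost everywhere, for all scale-equivariant estimators. The standardized risk can be reduced by a factor of at most $p$, however large the immaterial variation.

The main step is to show that a typical vector normal to the model determines the envelope. Two parameters that fit equally well must share such a vector, and so they coincide. Proving identifiability through shared tangent spaces is an idea from tensor decomposition (Chiantini and Ottaviani, 2012). The closest statistical analogue of our threshold is the Ledermann bound in factor analysis, for which generic local identifiability is due to Shapiro (1985) and generic global identifiability to Bekker and ten Berge (1997). Cox (2020) gives general conditions for almost sure uniqueness of a minimizer. Here the difficulty is that different parameters may describe the same distribution.

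Section 2 describes the model. Section 3 treats identifiability and uniqueness, and Section 4 treats efficiency. Section 5 gives the non-iterative estimator. Section 6 examines the case of one predictor of interest, and Section 7 concludes. All proofs are in the Supplementary Materials that follow the references.

## 2. Scaled partial envelope model

### 2.1 Review of the model

Fix $1\le u\le r-1$ and put $m=r-u$. The model of Zhang et al. (2023) is (1.1) with

$$\beta=\Lambda\Gamma\eta,\qquad \Sigma=\Lambda(\Gamma\Omega\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T)\Lambda. \tag{2.1}$$

Here $\Lambda=\mathrm{diag}(1,\lambda_2,\dots,\lambda_r)>0$, the matrix $(\Gamma,\Gamma_0)$ is orthogonal with $\Gamma\in\mathbb R^{r\times u}$, $\eta\in\mathbb R^{u\times p}$, and $\Omega,\Omega_0$ are positive definite. Our $\beta,p,u$ are their $\beta_1,p_1,u_1$. Taking $\Lambda=I_r$ gives the ordinary partial envelope model. Taking $p_2=0$ gives the scaled envelope model of Cook and Su (2013), which all our results therefore cover.

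### 2.2 The parameter space

Some responses may be known to share a unit, so we allow restricted scalings. Let $\mathcal T$ be a $d$-dimensional subspace of $\{x\in\mathbb R^r:x_1=0\}$ spanned by integer vectors. We require $\Lambda$ to lie in the group

$$\mathcal G=\{\mathrm{diag}(e^{x_1},\dots,e^{x_r}):x\in\mathcal T\}.$$

Free scales, as in the abstract and introduction, correspond to $d=r-1$. Responses recorded in $k$ distinct units correspond to $d=k-1$.

Put $\mathcal U=\Lambda\,\mathrm{span}(\Gamma)$. Then (2.1) is equivalent to

$$\mathrm{span}(\beta)\subseteq\mathcal U,\qquad \Sigma^{-1}\mathcal U=\Lambda^{-2}\mathcal U. \tag{2.2}$$

Let $\Phi$ be the set of all $\phi=(\Lambda,\mathcal U,\beta,\Sigma)$ satisfying (2.2), with $\Lambda\in\mathcal G$, $\dim\mathcal U=u$ and $\Sigma>0$. Write $h(\phi)=\theta=(\beta,\Sigma)$ and $\mathcal M=h(\Phi)$, and define

$$N=pr+r(r+1)/2,\qquad \delta=p(r-u)-d.$$

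We identify $\theta$ with $\{\mathrm{vec}(\beta)^T,\mathrm{vech}(\Sigma)^T\}^T\in\mathbb R^N$. The set $\Phi$ is a smooth manifold of dimension $N-\delta$. It is also semialgebraic, that is, described by finitely many polynomial equations and inequalities. Since

$$um\ge r-1\ge d, \tag{2.3}$$

the condition $u\le p$ implies $\delta\ge0$.

A property holds for *generic* $\phi$ if it holds outside a semialgebraic subset of $\Phi$ of smaller dimension. It then holds on a dense open set of full measure. For example, $\mathrm{span}(\Gamma)$ is generically the smallest reducing subspace of $\Lambda^{-1}\Sigma\Lambda^{-1}$ containing $\mathrm{span}(\Lambda^{-1}\beta)$. We call $\phi$ *identifiable* if its fibre $h^{-1}\{h(\phi)\}$ contains no other point.

## 3. Identifiability and maximum likelihood estimators

### 3.1 Parameter identifiability

**Theorem 1.**

(a) *The dimension of $\mathcal M$, and the rank of the derivative of $h$ at generic $\phi$, equal $N-\max(\delta,0)$.*

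(b) *If $\delta>0$ or $u\le p$, then generic $\phi$ is identifiable.*

(c) *If $\delta=0$, the fibre of generic $\phi$ is finite. If $\delta<0$, it contains a manifold of dimension $-\delta$.*

(d) *If $d=r-1$, $\delta=0$ and $u>p$, then $\Phi$ contains a nonempty open set of parameters that are not identifiable.*

*Hence the model with free scales is generically identifiable if and only if $p(r-u)\ge r$ or $u\le p$.*

**Remark 1.** Part (b) is global: the competing parameter may be any point of $\Phi$, including a degenerate one. The smallest case of (d) is $(r,p,u)=(5,2,3)$. By (a), the parameter count used in AIC and BIC for this model is the true dimension exactly when $\delta\ge0$.

### 3.2 Uniqueness of the maximum likelihood estimator

Throughout, the design matrix with rows $(1,X_{1i}^T,X_{2i}^T)$, $i=1,\dots,n$, has full column rank, and $n\ge r+p+p_2+1$. Let $F$ be the $n\times p$ matrix of residuals from the regression of $X_1$ on $(1,X_2)$, and let $S_F=F^TF/n$. Let $\widetilde\theta=(\widetilde\beta,\widetilde\Sigma)$ consist of the least squares estimator and the residual covariance matrix with divisor $n$.

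After $\alpha$ and $\beta_2$ are profiled out, maximizing the normal likelihood amounts to minimizing $L\{h(\phi)\}$ over $\Phi$, where

$$L(\theta)=\log|\Sigma|+\mathrm{tr}\big[\Sigma^{-1}\{\widetilde\Sigma+(\widetilde\beta-\beta)S_F(\widetilde\beta-\beta)^T\}\big]. \tag{3.1}$$

**Theorem 2.** *Suppose that $(Y_1,\dots,Y_n)$ has a Lebesgue density, which need not obey (1.1) or (2.1). With probability one, all maximizers of the likelihood have the same value of $(\beta,\Sigma)$. If $\delta>0$ or $u\le p$, then with probability one there is at most one maximizer $\widehat\phi\in\Phi$. If $d=r-1$ and the density is everywhere positive, this condition is also necessary.*

**Remark 2.** Theorem 2 settles the uniqueness assertion in Section 3.3 of Zhang et al. (2023). The words "at most" are needed, because a maximizer may fail to exist; see Section 6.

## 4. Theoretical properties and the price of scale equivariance

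From now on the dimensions are fixed and $S_F\to\Sigma_F>0$. The Fisher information for $\theta$ under normality is

$$J=\mathrm{bdiag}\{\Sigma_F\otimes\Sigma^{-1},\ \tfrac12E_r^T(\Sigma^{-1}\otimes\Sigma^{-1})E_r\},$$

where $\mathrm{vec}(\Sigma)=E_r\mathrm{vech}(\Sigma)$. Let $H$ be the derivative of $h$ in local coordinates on $\Phi$, and put

$$V=H(H^TJH)^\dagger H^T.$$

This is the covariance matrix obtained by Zhang et al. (2023). The matrix $VJ$ is the projection onto $\mathrm{span}(H)$ in the $J$ inner product. Let $V_\beta$ be the block of $V$ belonging to $\mathrm{vec}(\beta)$. We write $P_{(\cdot)}$ for an orthogonal projection and $Q_{(\cdot)}=I-P_{(\cdot)}$.

**Theorem 3.** *Suppose that (2.1) holds with generic $\phi$, that the errors are independent and identically distributed with finite fourth moments, and that the largest diagonal element of $P_F$ tends to zero.*

(a) *If $\delta\le0$, then $V=J^{-1}$. With probability tending to one, the maximum likelihood estimator of $\theta$ exists and equals $\widetilde\theta$.*

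(b) *If $\delta>0$ or $u\le p$, then with probability tending to one $\widehat\phi$ exists and is unique. The estimator $(\widehat\Lambda,P_{\widehat\Gamma},\widehat\theta)$ is $\sqrt n$ consistent and asymptotically normal, and*

$$\widehat\theta-\theta=VJ(\widetilde\theta-\theta)+o_p(n^{-1/2}). \tag{4.1}$$

*Under normal errors, $\sqrt n(\widehat\theta-\theta)$ converges in distribution to $N(0,V)$, and the likelihood ratio statistic for (2.1) against (1.1) converges in distribution to $\chi^2_\delta$.*

**Remark 3.** Genericity cannot be dropped, even for $\widehat\theta$. Take $r=2$, $p=u=d=1$, $\beta=(1,0)^T$ and $\Sigma=\mathrm{diag}(1,2)$. Let $x$ and $y$ denote the second coordinates of $\beta$ and $\Sigma^{-1}\beta$. By (2.2), $\mathcal M$ lies in $\{xy\ge0\}$, and near this point it contains $\{xy>0\}$. A limit law of $\sqrt n(\widehat x,\widehat y)$ would have an absolutely continuous component and be supported on two quadrants, so it cannot be normal. Propositions 2 and 3 of Zhang et al. (2023) thus need a regularity condition, and Theorem 3 shows that genericity suffices.

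We next ask whether another method could do better. Call an estimator $T_n$ of $\beta$ *equivariant* if replacing every $Y_i$ by $\Lambda Y_i+a+BX_{2i}$ changes it to $\Lambda T_n$, for all $\Lambda\in\mathcal G$, $a$ and $B$. Least squares is equivariant. So is $\widehat\beta$, if we set it equal to $\widetilde\beta$ whenever it is not uniquely defined. For an error $x\in\mathbb R^{r\times p}$ we use either of the invariant losses

$$\ell_\theta(x)=x_{ij}^2/\Sigma_{ii}\qquad\text{or}\qquad \ell_\theta(x)=\mathrm{tr}(\Sigma^{-1}x\Sigma_Fx^T). \tag{4.2}$$

We call the second the standardized loss. Under it least squares has asymptotic risk $pr$.

**Theorem 4.** *Suppose that the errors are independent and normal. Let $T_n$ be any sequence of equivariant estimators, and let $\mathrm{vec}(\xi_\phi)\sim N(0,V_\beta)$.*

(a) *For each loss in (4.2),*

$$\limsup_{n\to\infty}E_\phi\,\ell_\theta\{\sqrt n(T_n-\beta)\}\ \ge\ E\,\ell_\theta(\xi_\phi) \tag{4.3}$$

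*for almost every $\phi\in\Phi$. It also holds for almost every parameter of the ordinary partial envelope model $\{\phi\in\Phi:\Lambda=I_r\}$, with $V$ still computed in the scaled model.*

(b) *If $\delta\le0$, the right side of (4.3) generically equals the asymptotic risk of least squares.*

(c) *If $\delta>0$, let $\rho(\phi)$ be the right side of (4.3) for the standardized loss. Then generically*

$$pu+d\le\rho(\phi)<pr,$$

*and the essential infimum of $\rho$ over $\Phi$ is $pu+d$.*

**Remark 4.** By Theorem 3, the limit distribution of $\widehat\beta$ attains the bound (4.3). The extra variance from estimating $\Lambda$ is therefore the price of equivariance itself. Standardizing the responses, averaging over models and shrinkage cannot avoid it on a set of positive measure. With free scales the best reduction factor for the standardized risk is

$$\max\Big\{1,\ \frac{pr}{pu+r-1}\Big\}\le p,$$

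whereas with known scales it is $r/u$.

## 5. A non-iterative estimator

The objective (3.1) is not convex on $\Phi$. For free scales we can avoid optimizing it in two ranges:

$$\text{(I)}\ \ u\le p;\qquad\qquad \text{(II)}\ \ p<u\le2p-2\ \text{ and }\ r\ge u(u+1)/2.$$

Both satisfy the condition of Theorem 1(b), since (II) gives $p\ge3$ and $r>2u$. Put $\widetilde\gamma=\widetilde\Sigma^{-1}\widetilde\beta$.

1. In case (I), let $\mathcal A$ and $\mathcal B$ be the spans of the $u$ leading left singular vectors of $\widetilde\beta$ and $\widetilde\gamma$. In case (II), put $s=2p-u$ and $c=s(s-1)/2$. Let $Z_1,\dots,Z_c\in\mathbb R^{p\times p}$ be orthonormal eigenvectors for the $c$ smallest eigenvalues of the quadratic form $Z\mapsto\|\mathrm{diag}(\widetilde\beta Z\widetilde\gamma^T)\|^2$. Let $\mathcal A$ and $\mathcal B$ be the spans of the $s$ leading left singular vectors of $(\widetilde\beta Z_1,\dots,\widetilde\beta Z_c)$ and $(\widetilde\gamma Z_1^T,\dots,\widetilde\gamma Z_c^T)$.
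2. Minimize $\|Q_{\mathcal A}\Delta P_{\mathcal B}\|_F^2$ over diagonal $\Delta$ with $\Delta_{11}=1$, by linear least squares. Put $\check\Lambda=\Delta^{1/2}$.
3. Among orthonormal eigenvectors $g$ of $\check\Lambda^{-1}\widetilde\Sigma\check\Lambda^{-1}$, take the $u$ with largest $\|\widetilde\beta^T\check\Lambda^{-1}g\|$ as the columns of $\check\Gamma$. Put $\check\theta=(\check\Lambda P_{\check\Gamma}\check\Lambda^{-1}\widetilde\beta,\widetilde\Sigma)$. These quantities define a point $\check\phi\in\Phi$.
4. Evaluate $V$ and $J$ at $\check\phi$ and $S_F$, and put $\theta^*=\check\theta+\check V\check J(\widetilde\theta-\check\theta)$.

Step 2 is the subspace matching device of blind calibration (Balzano and Nowak, 2007), and Step 4 is the classical one-step correction.

**Theorem 5.** *Suppose that $d=r-1$, that (I) or (II) holds, and that the assumptions of Theorem 3 hold. Then the four steps are well defined with probability tending to one, $\check\phi$ is $\sqrt n$ consistent, and $\theta^*=\widehat\theta+o_p(n^{-1/2})$.*

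## 6. One predictor of interest

Partial envelopes are especially attractive for a single treatment effect. Suppose that $p=1$ and that the responses are recorded in $k$ distinct units. Then $\delta=r-u-k+1$. In the sense of Theorems 3 and 4, an equivariant estimator can gain efficiency exactly when $k\le r-u$. With free scales this never holds. When $u=1$ as well, there is an exact statement.

**Corollary 1.** *Let $d=r-1$ and $p=u=1$, and let the responses have a joint density. With probability one, the maximum likelihood estimator exists if and only if every diagonal element of $\widetilde\beta\widetilde\beta^T\widetilde\Sigma^{-1}$ is positive. In that case $\widehat\theta=\widetilde\theta$, and $V=J^{-1}$ at the fitted parameter.*

The pulp fiber analysis of Zhang et al. (2023) has $r=4$ and $p=u=1$. It reports standard errors 44.62% to 99.10% below those of least squares. We have not reanalysed the data, but by Corollary 1 such reductions cannot be gains of the maximum likelihood estimator with freely estimated scales. A gain in these dimensions requires some knowledge of the relative scales.

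## 7. Concluding remarks

The envelope imposes $p(r-u)$ restrictions, and each unknown relative scale uses up one of them. If any restriction remains, then generically the scales are globally identifiable and efficiency is gained. If none remains, least squares is almost everywhere asymptotically optimal among equivariant estimators.

The efficiency bound concerns normal errors and fixed dimensions. It does not exclude gains from non-normality, from further structure in $\Sigma$, or in finite samples. For restricted groups with $\delta=0$ and $u>p$, we have shown only that generic fibres are finite. We do not know whether a non-iterative estimator exists throughout the identifiable range.

## Supplementary Materials

### S1. Normal vectors of the model

We use the following facts about semialgebraic sets and maps (Bochnak et al., 1998, Chapters 2 and 9).

- A set is a finite union of smooth manifolds, and its closure has the same dimension. Outside a subset of smaller dimension, it is locally a manifold of its own dimension. A set of dimension zero is finite.
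- If all nonempty fibres of a map $f$ on $X$ have dimension at most $e$, then $\dim X\le\dim f(X)+e$. If they all have dimension at least $e$, the reverse inequality holds.
- The image of a manifold under a smooth map has dimension equal to the maximal rank of the derivative.

All sets whose dimensions we count are semialgebraic. We write $O(r)$ for the orthogonal group.

**Lemma 1.** *Let $S$ be a symmetric $r\times r$ matrix that is not a multiple of $I_r$. Every fibre of $O\mapsto\mathrm{diag}(OSO^T)$ has codimension at least $r-1$ in $O(r)$.*

*Proof.* Split a fibre into finitely many manifolds on each of which the zero pattern of $B=OSO^T$ is constant. On one of them, let $B_1,\dots,B_j$ be the diagonal blocks of $B$ given by the connected components of the graph of its nonzero entries. A tangent vector has the form $KO$ with $K$ skew-symmetric. The corresponding derivative $KB-BK$ must have zero diagonal and zero off-diagonal blocks. We count these linear conditions on $K$.

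The diagonal depends only on the diagonal blocks of $K$. For $K=e_ie_l^T-e_le_i^T$ it equals $2B_{il}(e_i-e_l)$. By connectedness this gives $r-j$ independent conditions.

For $a<b$, the $(a,b)$ block is $K_{ab}B_b-B_aK_{ab}$, which depends only on $K_{ab}$. It gives at least one condition unless $B_a$ and $B_b$ are the same multiple of an identity matrix. Call two different blocks equivalent in that case. If $j\ge2$ there are at least two equivalence classes, because $B$ is not scalar, and so there are at least $j-1$ inequivalent pairs. In total there are at least $r-1$ independent conditions. ∎

Let $b\in\mathbb R^{r\times p}$ and let $A$ be symmetric. We call $\nu=(b,A)$ *normal at* $\phi$ if

$$2\,\mathrm{tr}(b^T\dot\beta)+\mathrm{tr}(A\dot\Sigma)=0 \tag{S.1}$$

for all $(\dot\beta,\dot\Sigma)$ in the range of the derivative of $h$ at $\phi$. The normal vectors at $\phi$ form a space of dimension $N-\mathrm{rank}(H)\ge\delta$.

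**Lemma 2.** *The normal vectors at $\phi$ are exactly*

$$b=\Lambda^{-1}\Gamma_0C,\qquad A=\Lambda^{-1}(\Gamma_0W\Gamma^T+\Gamma W^T\Gamma_0^T)\Lambda^{-1},$$

*where $C\in\mathbb R^{m\times p}$ and $W\in\mathbb R^{m\times u}$ satisfy*

$$\Omega_0W-W\Omega=C\eta^T, \tag{S.2}$$

$$\mathrm{diag}(\Gamma_0\Omega_0W\Gamma^T)\perp\mathcal T. \tag{S.3}$$

*Proof.* Varying $\eta$, $\Omega$ and $\Omega_0$ in (2.1) gives the stated forms of $b$ and $A$. It follows that

$$\Sigma A=\Lambda(\Gamma_0\Omega_0W\Gamma^T+\Gamma\Omega W^T\Gamma_0^T)\Lambda^{-1}. \tag{S.4}$$

For the rotation $\dot\Gamma=\Gamma_0Z$, $\dot\Gamma_0=-\Gamma Z^T$, the left side of (S.1) is $2\,\mathrm{tr}\{Z^T(C\eta^T+W\Omega-\Omega_0W)\}$. This gives (S.2).

A change of scales has $\dot\beta=E\beta$ and $\dot\Sigma=E\Sigma+\Sigma E$, where $E$ is diagonal with diagonal in $\mathcal T$. By (S.4) and (S.2), the left side of (S.1) is then

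$$2\,\mathrm{tr}\big[E\{\Gamma(\eta C^T+\Omega W^T)\Gamma_0^T+\Gamma_0\Omega_0W\Gamma^T\}\big]=4\,\mathrm{tr}(E\Gamma_0\Omega_0W\Gamma^T).$$

This gives (S.3). These variations span the tangent space of $\Phi$. ∎

Let $\mathcal N$ be the set of pairs $(\phi,\nu)$ with $\nu$ normal at $\phi$. For such a pair put

$$\mathcal K=\sum_{j\ge0}\mathrm{span}\{(\Omega W^T\Omega_0W)^j\eta\}.$$

We call the pair *cyclic* if $\mathcal K=\mathbb R^u$ or $W\mathcal K=\mathbb R^m$. This does not depend on the bases $\Gamma,\Gamma_0$. Every pair with $\mathrm{rank}(\eta)=u$ is cyclic.

**Lemma 3.** *Suppose that $h(\phi)=h(\phi')$, that $\nu$ is normal at both points, and that $(\phi,\nu)$ is cyclic. If the fibre of $\phi$ is finite, then $\phi=\phi'$.*

*Proof.* The space $\mathcal V=\Lambda\,\mathrm{span}(\Gamma_0)$ is the orthogonal complement of $\mathcal U$ in the $\Sigma^{-1}$ inner product. By (S.4),

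$$\sum_{j\ge0}\mathrm{span}\{(\Sigma A)^{2j}\beta\}=\Lambda\Gamma\mathcal K\subseteq\mathcal U,\qquad \sum_{j\ge0}\mathrm{span}\{(\Sigma A)^{2j+1}\beta\}=\Lambda\Gamma_0\Omega_0W\mathcal K\subseteq\mathcal V.$$

The two sums depend only on $\theta$ and $\nu$, so they also lie in $\mathcal U'$ and $\mathcal V'$ respectively. By cyclicity, the first equals $\mathcal U$ or the second equals $\mathcal V$. Thus $\mathcal U=\mathcal U'$ or $\mathcal V=\mathcal V'$, and each equality implies the other.

Put $D=\Lambda'\Lambda^{-1}$. By (2.2), $D^{-2}\mathcal U=\mathcal U$. Every real power of $D$ is a polynomial in $D^{-2}$, and so preserves $\mathcal U$. Hence $(\Lambda D^t,\mathcal U,\beta,\Sigma)$ lies in the fibre for all real $t$. Finiteness forces $D=I_r$. ∎

**Lemma 4.**

(a) *The part of $\mathcal N$ where $W\ne0$ has dimension at most $N$. Its non-cyclic pairs form a set of dimension less than $N$.*

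(b) *The part where $W=0$ and $\mathrm{rank}(\eta)=t$ has dimension $N+d-mt-(u-t)(p-t)$. If $t=p$, then $\nu=0$ on this part.*

(c) *If $\delta\ge0$, the part where $\eta\ne0$ has dimension at most $N$.*

*Proof.* (a) Let $\mathcal S$ be the set of $(\eta,\Omega,\Omega_0,C,W)$ satisfying (S.2). The quadruples $(\eta,\Omega,\Omega_0,C)$ range over a set of dimension $N-um$. Where $\Omega$ and $\Omega_0$ have no common eigenvalue, (S.2) determines $W$ as a rational function of the quadruple. This part of $\mathcal S$ has dimension $N-um$.

Suppose instead that there are common eigenvalues, with multiplicities $a_i$ in $\Omega$ and $b_i$ in $\Omega_0$. Such pairs $(\Omega,\Omega_0)$ have codimension

$$\sum_i\{a_i(a_i+1)/2+b_i(b_i+1)/2-1\}\ \ge\ \sum_ia_ib_i.$$

The solutions $W$, if there are any, form an affine space of dimension $\sum_ia_ib_i$. Solvability requires $y^TC\eta^Tx=0$, where $x$ and $y$ are eigenvectors of $\Omega$ and $\Omega_0$ for a common eigenvalue. This is a nontrivial equation in $(C,\eta)$. Hence this part of $\mathcal S$ has dimension less than $N-um$.

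On the first part, failure of cyclicity is the vanishing of certain minors, which are rational functions of the quadruple. One cyclic example therefore shows that the non-cyclic points have dimension less than $N-um$. Take $\Omega=\mathrm{diag}(1,\dots,u)$ and $\Omega_0=\mathrm{diag}(1+\epsilon,\dots,m+\epsilon)$. Let the first columns of $\eta$ and $C$ be $1_u$ and $\epsilon1_m$, and let their other columns vanish. Then

$$W_{aj}=\epsilon/(a-j+\epsilon),$$

which tends to the rectangular identity matrix as $\epsilon\to0$. The limit of $\Omega W^T\Omega_0W$ is diagonal, with entries $j^2$ for $j\le\min(u,m)$ and zeros afterwards. By the Vandermonde determinant, in the limit $\mathcal K=\mathbb R^u$ if $u\le m$, and $W\mathcal K=\mathbb R^m$ if $u>m$. These are open conditions, so they hold for small $\epsilon>0$.

Now fix a point of $\mathcal S$ with $W\neq0$, and put

$$O=(\Gamma,\Gamma_0),\qquad S=\begin{pmatrix}0&W^T\Omega_0\\ \Omega_0W&0\end{pmatrix}.$$

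The matrix $S$ is nonzero and has trace zero. Condition (S.3) confines $\mathrm{diag}(OSO^T)$ to $\mathcal T^\perp\cap1_r^\perp$, which has dimension $r-1-d$. By Lemma 1 the admissible $O$ have codimension at least $d$. So the admissible $(\Lambda,O)$ have dimension at most $\dim O(r)$.

Each pair $(\phi,\nu)$ is represented once for every choice of bases $\Gamma,\Gamma_0$, and these choices have dimension $\dim O(r)-um$. Passing from a subset of $\mathcal S$ with $W\ne0$ to the corresponding subset of $\mathcal N$ therefore adds at most $um$ to the dimension. This proves (a).

(b) The parameters with $\mathrm{rank}(\eta)=t$ have dimension $N-\delta-(u-t)(p-t)$. When $W=0$, the only condition on $C$ is $C\eta^T=0$, which leaves $m(p-t)$ dimensions.

(c) By (a) we need only consider the sets in (b) with $t\ge1$. For $t=p$ the dimension is $N-\delta\le N$. For $1\le t<p$,

$$mt+(u-t)(p-t)\ge mt+u-t=r-1+(t-1)(m-1)\ge d.$$

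This proves (c). ∎

### S2. Proof of Theorem 1

Let $\Phi^\circ$ be the generic set on which $\mathrm{rank}(\eta)=\min(u,p)$.

*Parts (a) and (c).* Suppose that $\delta<0$. Then $p<u$ by (2.3). Over $\Phi^\circ$ every nonzero normal vector has $W\ne0$, so the pairs with $\nu\ne0$ have dimension at most $N<\dim\Phi$. Generic $\phi$ therefore has no nonzero normal vector. Thus $h$ is a submersion there, and the fibre is locally a manifold of dimension $-\delta$.

Suppose that $\delta\ge0$. Over $\Phi^\circ$, which has dimension $N-\delta$, the set $\mathcal N$ has dimension at most $N$. The normal space at generic $\phi$ therefore has dimension exactly $\delta$. So $h$ is generically an immersion, and $\dim\mathcal M=N-\delta$.

Consequently, if a subset of $\mathcal M$ has dimension less than $N-\delta$, so does its preimage. The points of $\mathcal M$ with infinite fibre form such a subset. Hence generic $\phi$ has finite fibre whenever $\delta\ge0$.

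*Part (b).* If $u\le p$, then $(\phi,0)$ is cyclic for $\phi\in\Phi^\circ$. The zero vector is normal everywhere, so Lemma 3 applies.

Let $\delta>0$ and $p<u$. By Lemma 4(a) and (b), the non-cyclic pairs over $\Phi^\circ$ have dimension less than $N$. Every normal space has dimension at least $\delta$. So the parameters with no cyclic normal vector have dimension less than $N-\delta$, and generic $\phi$ has a cyclic normal vector $\nu$.

For generic $\phi$, moreover, $\mathcal M$ is a manifold of dimension $N-\delta$ near $h(\phi)$, with tangent space $\mathrm{span}(H)$. If $h(\phi')=h(\phi)$, then $h$ maps a neighbourhood of $\phi'$ into this manifold. The range of its derivative at $\phi'$ lies in the same tangent space, so $\nu$ is also normal at $\phi'$. Lemma 3 gives $\phi'=\phi$.

*Part (d).* Here $r=pm+1$, and $u>p$ means $(p-1)(m-1)>0$. Thus $pm\ge p+m$. We construct a point at which the equations for the scales have a fold.

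Let $G_1$ and $K_1$ consist of the first $m$ and the next $p$ columns of $O\in O(pm)$. For each nonzero $C\in\mathbb R^{m\times p}$, apply Lemma 1 in dimension $pm$ to $G_1CK_1^T+K_1C^TG_1^T$. It shows that the equation $\mathrm{diag}(G_1CK_1^T)=0$ has codimension at least $pm-1$ in $O$. The solutions $(O,C)$ with $C\ne0$ thus have dimension at most $\dim O(pm)+1$. Choose $O$ for which the space of solutions $C$ has dimension at most one.

That space is the annihilator of the range of $E\mapsto K_1^TEG_1$, where $E$ is diagonal. This map acts between spaces of dimension $pm$ and sends $I$ to zero. Its kernel is therefore $\mathrm{span}(I)$, and its range is $\{M:\mathrm{tr}(CM)=0\}$ for some $C\ne0$.

Choose $x\in\mathbb R^m$ with $C^Tx\ne0$, and append a row:

$$G=\begin{pmatrix}G_1\\x^T\end{pmatrix},\qquad K=\begin{pmatrix}K_1\\0\end{pmatrix}.$$

Then $G^TK=0$. The vector $KC^Tx$ is nonzero and orthogonal to $\mathrm{span}(G)$, while $e_r\notin\mathrm{span}(G)$. We can therefore choose a positive semidefinite $R$ with null space $\mathrm{span}(G)$ such that

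$$x^TCK^TR^\dagger e_r\ne0. \tag{S.5}$$

Put $\Sigma=I_r+R$ and $\beta=RK$.

Let $E$ be a small $r\times r$ diagonal matrix with $E_{11}=0$. The invariant subspace of $(I+E)^{-1}\Sigma$ belonging to its $m$ eigenvalues near one has a unique basis $G(E)=G+Z(E)$ with $G^TZ(E)=0$. This basis is smooth in $E$ and under perturbation of $\Sigma$. It satisfies

$$\Sigma G(E)=(I+E)G(E)\Theta(E) \tag{S.6}$$

for a smooth matrix $\Theta(E)$ with $\Theta(0)=I_m$.

Define $f(E)=\beta^TG(E)=K^TRZ(E)$, a map between spaces of dimension $pm$. Write $Z(tE)=tZ_1+t^2Z_2+\cdots$ and $\Theta(tE)=I+t\Theta_1+t^2\Theta_2+\cdots$. Equation (S.6) gives

$$RZ_1=EG+G\Theta_1,\qquad RZ_2=EZ_1+EG\Theta_1+Z_1\Theta_1+G\Theta_2.$$

Hence $Z_1=R^\dagger EG$ and $\Theta_1=-(G^TG)^{-1}G^TEG$.

The derivative of $f$ at zero is $E\mapsto K^TEG$. Its kernel is spanned by $E_0=e_re_r^T$, and its range is $\{M:\mathrm{tr}(CM)=0\}$. Since $K^TE_0=0$, the coefficient of $t^2$ in $\mathrm{tr}\{Cf(tE_0)\}$ is

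$$\mathrm{tr}(CK^TZ_1\Theta_1)=-\{x^T(G^TG)^{-1}x\}\,x^TCK^TR^\dagger e_r,$$

which is nonzero by (S.5).

A smooth map between spaces of equal dimension, whose derivative has a one-dimensional kernel and whose second derivative along that kernel lies outside the range, is a fold. In suitable local coordinates it is $(t_1,t_2,\dots)\mapsto(t_1^2,t_2,\dots)$ (Golubitsky and Guillemin, 1973, Chapter III). So $f$ takes some value $y$ at two distinct points, at both of which its derivative is nonsingular.

Put $\beta'=\beta-G(G^TG)^{-1}y^T$. Then $\beta'^TG(E)=f(E)-y$ has two nondegenerate zeros. By the implicit function theorem, two distinct zeros persist for all coefficient and covariance matrices near $(\beta',\Sigma)$. By (S.6), each zero gives a solution of (2.2), with $\Lambda^2=I+E$ and $\mathcal U=\mathrm{span}\{G(E)\}^\perp$. Thus an open subset of $\mathbb R^N$ consists of points with at least two preimages. Its preimage is the required open subset of $\Phi$. ∎

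### S3. Proof of Theorem 2

Replacing $\beta$ by $\beta S_F^{1/2}$, we may assume that $S_F=I_p$. The statistic $\widetilde\theta$ has a density under normal errors, and hence under any law with a density. We may therefore discard null sets of values of $\widetilde\theta$.

*Step 1: the fitted value of $\theta$ is unique.* With $T=\widetilde\Sigma+\widetilde\beta\widetilde\beta^T$,

$$L(\theta)=\log|\Sigma|+\mathrm{tr}(\beta^T\Sigma^{-1}\beta)+\mathrm{tr}(\Sigma^{-1}T)-2\,\mathrm{tr}(\beta^T\Sigma^{-1}\widetilde\beta).$$

This is affine in $(\widetilde\beta,T)$. Its infimum over $\mathcal M$ is a finite concave function on the open convex set $\{T>\widetilde\beta\widetilde\beta^T\}$, and so is differentiable almost everywhere. At a point of differentiability, the slope $(-2\Sigma^{-1}\beta,\Sigma^{-1})$ of every minimizer equals the gradient. This proves the first assertion.

For Steps 2 and 3 assume that $\delta>0$ or $u\le p$, so that $\delta\ge0$.

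*Step 2: there are finitely many minimizers.* The derivative of $L$ is the left side of (S.1), with

$$b=-\Sigma^{-1}(\widetilde\beta-\beta),\qquad A=\Sigma^{-1}-\Sigma^{-1}\widetilde\Sigma\Sigma^{-1}-bb^T. \tag{S.7}$$

Every minimizer $\phi$ thus gives a pair $(\phi,\nu)\in\mathcal N$. The data are recovered from this pair by the map

$$\widetilde\theta=\pi(\phi,\nu)=\{\beta-\Sigma b,\ \Sigma-\Sigma(A+bb^T)\Sigma\}.$$

In particular, any subset of $\mathcal N$ of dimension less than $N$ can be ignored.

If $\widetilde\beta\ne0$, no minimizer has $\eta=0$. Suppose otherwise, so that $(0,\Sigma)$ is optimal. Take $\Lambda=I_r$, and let $\Gamma$ consist of $u$ orthonormal eigenvectors of $\Sigma$ with $\Gamma^T\widetilde\beta\neq0$. This parameter also represents $(0,\Sigma)$, so it is a minimizer. But $\Gamma^Tb=-\Omega^{-1}\Gamma^T\widetilde\beta\ne0$, contrary to Lemma 2.

By Lemma 4(c), almost every $\widetilde\theta$ has finitely many preimages under $\pi$ with $\eta\ne0$. There are thus finitely many minimizers. Every point in the $h$-fibre of a minimizer is a minimizer, so these fibres are finite.

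*Step 3: every minimizer gives a cyclic pair.* Non-cyclic pairs with $W\ne0$ can be ignored by Lemma 4(a). A non-cyclic pair with $W=0$ has $t=\mathrm{rank}(\eta)<u$.

If $t=p$, then $p<u$, so $\delta>0$. These pairs have dimension $N-\delta<N$.

Let $t<\min(u,p)$. The values of $\theta$ with $\mathrm{rank}(\beta)=t$ have dimension $N-(r-t)(p-t)$. The parameters of rank $t$ that have finite $h$-fibre have at most this dimension. The choice of $C$ adds $m(p-t)$, for a total of at most $N-(u-t)(p-t)<N$. These pairs can also be ignored.

By Step 1 and (S.7), any two minimizers have the same $\theta$ and the same $\nu$. By Steps 2 and 3 and Lemma 3, they are equal.

*Necessity.* Suppose that $d=r-1$ and the condition fails. The proofs of Theorem 1(c) and (d) give an open subset of $\mathbb R^N$ whose points have at least two preimages under $h$. With positive probability $\widetilde\theta$ lies in this set. Each of its preimages is then a maximizer, because $\widetilde\theta$ is the unrestricted maximizer. ∎

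### S4. Proof of Theorem 3

Let $\phi_0$ and $\theta_0$ denote the true values. The error $\widetilde\beta-\beta$ is linear in the $\varepsilon_i$, and $\widetilde\Sigma=n^{-1}\sum_i\varepsilon_i\varepsilon_i^T+O_p(n^{-1})$. The Lindeberg theorem shows that $\sqrt n(\widetilde\theta-\theta_0)$ is asymptotically normal. Under normal errors its asymptotic covariance matrix is $J^{-1}$.

If $\delta\le0$, then $H$ has rank $N$ at generic $\phi_0$. Thus $V=J^{-1}$, and $\theta_0$ is an interior point of $\mathcal M$. So $\widetilde\theta\in\mathcal M$ with probability tending to one, which proves (a).

For (b), consider the singular points of $\mathcal M$, together with the images of the parameters that are not identifiable or at which $h$ is not an immersion. By Theorem 1 this set, and hence its closure, has dimension less than $N-\delta$. For generic $\phi_0$, the point $\theta_0$ lies outside that closure. It then has a neighbourhood $U$ such that $\mathcal M\cap U$ is a closed submanifold of $U$ and $h:h^{-1}(U)\to\mathcal M\cap U$ is a diffeomorphism.

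We have

$$L(\theta)-L(\widetilde\theta)=\{\mathrm{tr}(\Sigma^{-1}\widetilde\Sigma)-\log|\Sigma^{-1}\widetilde\Sigma|-r\}+\mathrm{tr}\{\Sigma^{-1}(\widetilde\beta-\beta)S_F(\widetilde\beta-\beta)^T\}.$$

Both terms are nonnegative. The first is small only if $\Sigma$ is near $\widetilde\Sigma$, and the second is then small only if $\beta$ is near $\widetilde\beta$. At $\theta_0$ their sum is $o_p(1)$. Fix any sufficiently small closed ball about $\theta_0$. With probability tending to one, all points outside it have larger $L$ than $\theta_0$. Its intersection with $\mathcal M$ is compact, so minimizers exist and are consistent.

At $\theta=\widetilde\theta=\theta_0$ and $S_F=\Sigma_F$, the gradient of $L$ vanishes, its Hessian is $2J$, and its mixed derivative in $\theta$ and $\widetilde\theta$ is $-2J$. The matrix $H^TJH$ is nonsingular. By the implicit function theorem, the likelihood equations have a unique solution near $\phi_0$, which is smooth in $(\widetilde\theta,S_F)$. It equals $\phi_0$ when $\widetilde\theta=\theta_0$, whatever $S_F$ may be. In local coordinates,

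$$\widehat\phi-\phi_0=(H^TJH)^{-1}H^TJ(\widetilde\theta-\theta_0)+o_p(n^{-1/2}).$$

The delta method gives asymptotic normality and (4.1). Under normal errors the asymptotic covariance matrix is $VJV=V$.

Finally, the likelihood ratio statistic is $n(\widetilde\theta-\widehat\theta)^TJ(\widetilde\theta-\widehat\theta)+o_p(1)$. Its limit is $\chi^2_\delta$, because $I-VJ$ is a $J$-orthogonal projection of rank $\delta$. ∎

### S5. Proof of Theorem 4

*Part (a).* We combine the translation argument of Bahadur (1964) with the local asymptotic minimax theorem. By equivariance we may take the mean of $Y_i$ to be $\beta F_i$, where $F_i^T$ is the $i$th row of $F$. This normal model is locally asymptotically normal with information $J$.

Cover the set where $H$ has maximal rank by countably many bounded charts. By the constant rank theorem, we can choose them so that $h$ depends only on the first $N-\max(\delta,0)$ coordinates and is an immersion in them. Fix one chart, and let $z$ range over vectors in those coordinates.

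For a positive integer $M$ put

$$f_n(\phi)=E_\phi\big[M\wedge\ell_\theta\{\sqrt n(T_n-\beta)\}\big],\qquad g_n=\sup_{k\ge n}f_k,\qquad g=\limsup_nf_n,$$

extended by zero outside the chart. Bounded convergence gives $g_n\to g$ in $L^1$. By continuity of translation, $g_n(\cdot+z/\sqrt n)\to g$ in $L^1$ for each $z$. A diagonal argument gives a subsequence along which, for almost every $\phi$ and all rational $z$,

$$\limsup_nf_n(\phi+z/\sqrt n)\le g(\phi). \tag{S.8}$$

Fix such a $\phi$. The loss at $\phi+z/\sqrt n$ is within a factor $1+o(1)$ of the loss at $\phi$, uniformly in its argument. So (S.8) also holds for

$$R_n(z)=E_{\phi+z/\sqrt n}\Big(M\wedge\ell_{h(\phi)}\big[\sqrt n\{T_n-\beta(\phi+z/\sqrt n)\}\big]\Big).$$

The truncated loss is bounded and Lipschitz. By Pinsker's inequality, the laws of the data at $z$ and $z'$ are asymptotically within $O(\|z-z'\|)$ in total variation. Hence $\limsup_nR_n(z)\le g(\phi)$ along the subsequence for every $z$.

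The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) applies to a differentiable parameter in a locally asymptotically normal model, and to any nonnegative loss with closed, convex, symmetric sublevel sets. Along our subsequence it states that

$$\sup_{I\text{ finite}}\ \liminf_n\ \max_{z\in I}R_n(z)\ \ge\ E\{M\wedge\ell_\theta(\xi_\phi)\}.$$

Thus $g(\phi)\ge E\{M\wedge\ell_\theta(\xi_\phi)\}$ almost everywhere. Letting $M\to\infty$ proves (4.3) on $\Phi$.

The manifold $\Phi$ is the product of $\mathcal G$ and $\{\phi:\Lambda=I_r\}$. The left side of (4.3) is constant on $\mathcal G$-orbits by equivariance. So is the right side, because rescaling commutes with $h$ and preserves the Fisher inner product. Fubini's theorem gives the assertion for $\Lambda=I_r$.

*Part (b).* By Theorem 1(a), $V=J^{-1}$ generically.

*Part (c).* Suppose that $H$ has rank $N-\delta$ and that $\Omega$ and $\Omega_0$ have no common eigenvalue. Then

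$$\Pi=I-J^{1/2}VJ^{1/2}$$

is the orthogonal projection of rank $\delta$ onto $J^{-1/2}\{\mathrm{span}(H)^\perp\}$. Since $J$ is block diagonal,

$$\rho(\phi)=\mathrm{tr}\{(\Sigma_F\otimes\Sigma^{-1})V_\beta\}=pr-\mathrm{tr}(\Pi_\beta),$$

where $\Pi_\beta$ is the leading $pr\times pr$ block of $\Pi$. Hence $\rho\ge pr-\delta=pu+d$.

By (S.2), $C=0$ implies $W=0$. So every nonzero normal vector has $b\ne0$. It follows that $\mathrm{tr}(\Pi_\beta)>0$ and $\rho<pr$.

Now replace $\eta$ by $\tau\eta$ with $\tau>0$. The matrix $J$ is unchanged. By Lemma 2, the normal vectors change from $(b,A)$ to $(b,\tau A)$. As $\tau\to0$, the normal space converges to a $\delta$-dimensional space of vectors $(b,0)$, and so $\mathrm{tr}(\Pi_\beta)\to\delta$. For every $\tau>0$ the rank of $H$ is maximal, so $\rho$ is continuous near that parameter. Its essential infimum is therefore $pr-\delta$. ∎

### S6. Proof of Theorem 5

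We first apply Steps 1 to 3 to the true value $\theta$. Then $\beta=\Lambda\Gamma\eta$ and $\gamma=\Sigma^{-1}\beta=\Lambda^{-1}\Gamma\Omega^{-1}\eta$. We claim that, generically, Step 1 gives

$$\mathcal A=\Lambda\Gamma\mathcal L,\qquad \mathcal B=\Lambda^{-1}\Gamma\mathcal L, \tag{S.9}$$

for a nonzero subspace $\mathcal L\subseteq\mathbb R^u$ depending only on $(\eta,\Omega)$. In case (I) this holds with $\mathcal L=\mathbb R^u$.

In case (II), put $\mathcal L=\mathrm{span}(\eta)\cap\mathrm{span}(\Omega^{-1}\eta)$. Generically $\eta$ has rank $p$ and $(\eta,\Omega^{-1}\eta)$ has rank $u$, so $\dim\mathcal L=s\ge2$.

Let $g_i^T$ be the rows of $\Gamma$. Generically the matrices $g_ig_i^T$ span all symmetric $u\times u$ matrices. Indeed, this is a rank condition depending only on $\mathrm{span}(\Gamma)$. It holds for a basis matrix whose rows include all $e_a^T$ and $(e_a+e_b)^T$ with $a<b$, and such a matrix exists because $r\ge u(u+1)/2$.

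The $i$th diagonal element of $\beta Z\gamma^T$ is $g_i^TXg_i$, where $X=\eta Z\eta^T\Omega^{-1}$. All these elements vanish exactly when $X$ is skew-symmetric. The map $Z\mapsto X$ is a bijection onto the matrices with column space in $\mathrm{span}(\eta)$ and row space in $\mathrm{span}(\Omega^{-1}\eta)$. The skew-symmetric matrices of this kind are exactly the skew-symmetric matrices with column space in $\mathcal L$. They form a space of dimension $c$, and their columns together span $\mathcal L$ because $s\ge2$. Since

$$\mathrm{span}(\beta Z)=\Lambda\Gamma\,\mathrm{span}(X),\qquad \mathrm{span}(\gamma Z^T)=\Lambda^{-1}\Gamma\,\mathrm{span}(X^T),$$

we obtain (S.9).

By (S.9), $Q_{\mathcal A}\Delta P_{\mathcal B}=0$ exactly when $\Delta\Lambda^{-2}$ preserves $\Gamma\mathcal L$, that is, commutes with $P_{\Gamma\mathcal L}$. For generic $\Gamma$ this projection has no zero entries, because $0<\dim\mathcal L<r$. Then $\Delta\Lambda^{-2}$ must be scalar. So the least squares problem in Step 2 has full rank, and its solution is $\Lambda^2$.

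Generically $\Lambda^{-1}\Sigma\Lambda^{-1}$ has simple eigenvalues, and no eigenvector of $\Omega$ is orthogonal to $\mathrm{span}(\eta)$. Exactly $u$ of the norms in Step 3 are then positive, and the corresponding eigenvectors span $\mathrm{span}(\Gamma)$.

Steps 1 to 3 thus return $\phi$ when given $\theta$. Every selection in them is made across a strict gap, and the output does not depend on the orthonormal bases chosen. Hence $\check\phi$ is a smooth function of $\widetilde\theta$ near $\theta$, and it is $\sqrt n$ consistent.

A Taylor expansion of $h$ gives $(I-VJ)(\check\theta-\theta)=O_p(n^{-1})$. Also $\check V\check J\to VJ$ in probability, because the rank of $H$ is locally constant. Therefore

$$\theta^*-\theta=(I-VJ)(\check\theta-\theta)+VJ(\widetilde\theta-\theta)+o_p(n^{-1/2})=VJ(\widetilde\theta-\theta)+o_p(n^{-1/2}).$$

Comparison with (4.1) completes the proof. ∎

### S7. Proof of Corollary 1

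Write $\beta_{(i)}$ and $\gamma_{(i)}$ for the coordinates of $\beta$ and $\gamma=\Sigma^{-1}\beta$. Let $\mathcal O$ be the open set of $\theta$ with $\beta_{(i)}\gamma_{(i)}>0$ for all $i$.

For $\beta\ne0$, condition (2.2) says that $\mathcal U=\mathrm{span}(\beta)$ and $\gamma=c\Lambda^{-2}\beta$, where necessarily $c>0$. If $\beta$ has no zero coordinate, then $\theta\in\mathcal M$ exactly when $\theta\in\mathcal O$. On $\mathcal O$ the formula $\lambda_i^2\propto\beta_{(i)}/\gamma_{(i)}$ gives a smooth inverse of $h$, so $V=J^{-1}$ there.

If $\beta=0$, the fibre is infinite. The same is true if $\beta\ne0$ and some $\beta_{(i)}=0$, because $\lambda_i$ can then be changed freely, with $\Lambda$ renormalized if $i=1$.

By Theorem 2, with probability one any maximizer therefore has $\widehat\theta\in\mathcal O$. As $\mathcal O$ is an open subset of $\mathbb R^N$ contained in $\mathcal M$, the point $\widehat\theta$ is stationary for the unrestricted likelihood. By (S.7) it equals $\widetilde\theta$. Conversely, if $\widetilde\theta\in\mathcal O$, its preimage under $h$ is a maximizer. ∎
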